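# BOOTSTRAPPING REPLACES MAXIMUM MARGIN WITH INTERPOLATION AT UNSEEN GOALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preimage matching (PIM) explores by rewarding the log-likelihood that a density model assigns to a goal it has never observed. We determine how this reward depends on the training loss. On fixed data in which every outcome occurs, over-parameterized Monte Carlo (MC) and temporal-difference (TD) estimators have been observed to learn identical weights. We prove that this agreement fails at an unseen goal. With linear logits, MC learns a one-class support vector machine, which is a novelty detector. For every positive discount, TD with the same cross-entropy loss learns this solution if and only if every visited state is a support vector. At long horizons, TD instead converges in direction, from every initialization, to the minimum-norm interpolant of a constant. A state that is nearly orthogonal to all the data can then be ranked first by MC and last by TD. At any fixed discount, TD may have no limiting direction at all. Finally, we prove that bootstrapping keeps the reward smooth along transitions, even for deep homogeneous networks.

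## 1 INTRODUCTION

MC and TD learning are usually regarded as two ways to fit the same function. Given fixed data and a model that can fit it exactly, the choice should affect only speed. The PIM paper (Anonymous, 2027) tests this view. Its reward is $\log \hat p(g\mid s,a)$, where $\hat p$ is a learned occupancy model. The authors report that TD models explore less well than MC models but give smoother rewards. In their Appendix C.9, they train an over-parameterized linear softmax model on fixed data and find that the losses reach the same weights. They therefore attribute the performance gap to online data collection or to architecture.

Every label in that experiment has positive target probability. Exploration, however, depends on a goal that is absent from the data. Its target probability is zero, so the weights diverge, and the reward is determined by how quickly the prediction vanishes at each state. *Do MC and TD learn the same reward for a goal that has never been seen, and if not, what does TD learn?*

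The answer comes from the signs of the updates. MC pushes the prediction down at every visited state, so it combines features with coefficients of one sign. TD also pushes a state *up* when its successor looks better. The resulting signed coefficients allow TD to make the reward equal across all visited states, and this changes how the reward extrapolates.

We make the following contributions:

- **An exact criterion for agreement.** Cross-entropy TD has the same limiting direction as MC if and only if every visited state is a support vector. The criterion does not depend on the discount, the transitions or the initialization (Theorem 1).
- **The implicit bias of TD.** At long horizons, cross-entropy TD selects minimum-norm interpolation from every initialization. From zero initialization we give an explicit sufficient horizon, sharp up to a universal constant. The same horizon suffices for the squared TD loss of Appendix C.9 (Theorem 2).
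- **Opposite exploration incentives.** MC favors every sufficiently novel state. TD can penalize such a state arbitrarily strongly (Corollary 3).
- **Perpetual cycling.** At every discount, some fixed on-policy data make the preimage estimated by TD cycle forever (Theorem 4).
- **Smoothness for deep networks.** TD satisfies a bound on reward increments with no dependence on the number of states or the conditioning of the features (Theorem 5).

## 2 RELATED WORKS

**Implicit bias of classification losses.** Gradient descent on separable data selects the maximum-margin direction (Soudry et al., 2018). Lyu & Li (2020) give an extension to homogeneous networks. With one class, this direction is the one-class support vector machine (SVM) of Schölkopf et al. (2001). The MC half of our comparison is an instance of this known theory. Hsu et al. (2021) and Ardeshir et al. (2021) determine when the SVM coincides with minimum-norm interpolation. None of these works involves bootstrapping.

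**Dynamics of TD.** On-policy TD converges with linear values (Tsitsiklis & Van Roy, 1997), and squared TD is a gradient flow for reversible chains (Ollivier, 2018). Brandfonbrener & Bruna (2020) treat homogeneous and well-conditioned models, and Theorem 5 uses their technique of differentiating the parameter norm. Closest to our question, Xiao et al. (2022) characterize the finite solutions selected with over-parameterized linear values. These results concern values. Here the values tend to zero, and the object of interest is their logarithm. To our knowledge, the direction in which bootstrapped logits diverge has not been characterized, although such losses are common (Zheng et al., 2024; Farebrother et al., 2024).

**Exploration from learned likelihoods.** Bastankhah et al. (2026) show that contrastive training of normalized embeddings lowers the goal similarity of visited states. Their theorem concerns an MC loss and does not compare it with TD.

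**Proof techniques.** Our inequalities for stationary chains are relatives of the rearrangement inequalities of Willems & Brockett (1968). Our global convergence proof uses the fluid-limit method (Dai, 1995). Our cycling example embeds the known heteroclinic dynamics of May & Leonard (1975), whose time averages fail to converge (Gaunersdorfer & Hofbauer, 1995). Howell et al. (2020) previously connected SVMs with population dynamics.

## 3 PRELIMINARIES

**Notation.** A *buffer* consists of $N\ge2$ visited states (or state-action pairs), their features, and an irreducible transition matrix $P$ with stationary distribution $\mu$. Any finite set of episodes gives such a chain when the episodes are joined by resets into a loop. For $\gamma\in(0,1)$, let

$$F_{ij}=\mu_iP_{ij},\qquad D=\operatorname{diag}(\mu),\qquad L=D-F,\qquad M=D(I-\gamma P)=(1-\gamma)D+\gamma L .$$

Stationarity gives $L\mathbf 1=0$ and $\mathbf 1^\top L=0$. By irreducibility, $\ker L$ consists of the constant vectors, and $M^{-1}=\sum_{k\ge0}\gamma^kP^kD^{-1}$ has strictly positive entries. Vector inequalities are entrywise.

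**Features.** The features $x_i\in\mathbb R^d$ are linearly independent and satisfy $\|x_i\|\le1$. They form the rows of $X$, and $K=XX^\top$.

**Maximum margin and interpolation.** Define

$$w_{\rm svm}=\arg\min\{\|w\|:Xw\ge\mathbf 1\},\qquad w_{\rm int}=\arg\min\{\|w\|:Xw=\mathbf 1\}.$$

Then $w_{\rm int}=X^\top\alpha$ with $\alpha=K^{-1}\mathbf 1$. Also $w_{\rm svm}=X^\top\beta$, where $\beta\ge0$ vanishes outside the *support vectors*, the states with $\langle w_{\rm svm},x_i\rangle=1$. By the KKT conditions, three statements are equivalent: $\alpha\ge0$; $w_{\rm svm}=w_{\rm int}$; and every visited state is a support vector.

## 4 MODEL: DENSITY ESTIMATION AT AN UNSEEN GOAL

We use the linear softmax model of Appendix C.9 with two labels, "goal" and "anything else". Writing $\sigma$ for the sigmoid, the logit, prediction and reward at state $i$ are

$$u_i=\langle w,x_i\rangle,\qquad p_i=\sigma(u_i),\qquad r_i=\log p_i .$$

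An unvisited state with feature $x$ receives reward $r(x)=\log\sigma(\langle w,x\rangle)$. The estimated goal preimage is $\xi_i=\mu_ip_i/\mu^\top p$.

### 4.1 Why the losses agree on seen goals

Let $q\in[0,1]^N$ be the immediate probability of the goal label. MC fits the targets $p^*=(1-\gamma)(I-\gamma P)^{-1}q$. On a transition $i\to j$, TD fits $(1-\gamma)q_i+\gamma p_j$ without differentiating the target.

If both labels occur, then $p^*\in(0,1)^N$. All updates lie in the row span of $X$, and exactly one point of $w(0)+\operatorname{rowspan}(X)$ predicts $p^*$. Any two methods that fit the targets therefore reach the same weights, as the PIM paper observed.

### 4.2 Training before the goal is reached

When the goal is unseen, $q=0$ and no finite weights fit the targets. Full-batch training in continuous time gives three flows:

$$\begin{aligned}
\textbf{MC}\ \text{(cross-entropy):}\quad&\dot w=-X^\top Dp,\\
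\textbf{TD-CE}\ \text{(cross-entropy):}\quad&\dot w=-X^\top Mp,\\
\textbf{TD-SQ}\ \text{(squared error):}\quad&\dot w=-X^\top\operatorname{diag}(\sigma'(u))\,Mp .
\end{aligned}$$

TD-SQ corresponds to Eq. 40 of the PIM paper. TD-CE is a two-label analogue of TD-InfoNCE, and it differs from MC only by bootstrapping. The vector fields are smooth and bounded, so solutions exist for all time.

**Definition 1.** *A flow **selects** $\hat w$ if $w(t)/\|w(t)\|\to-\hat w/\|\hat w\|$.*

MC selects $w_{\rm svm}$ (Soudry et al., 2018). More precisely, from every initialization,

$$w(t)=-w_{\rm svm}\log t+o(\log t).\tag{1}$$

App. A.1 includes a short derivation for the flow. Thus the MC reward is asymptotically a one-class SVM novelty score whose scale grows like $\log t$.

## 5 RESULTS

- **Q1** When does TD select the same direction as MC? (Sec. 5.1)
- **Q2** What does TD select at long horizons? (Sec. 5.2)
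- **Q3** Does the difference change which states the agent is paid to visit? (Sec. 5.3)
- **Q4** Does TD always select a direction? (Sec. 5.4)
- **Q5** What remains true for deep networks? (Sec. 5.5)

All proofs are in App. A.

### 5.1 An exact criterion for agreement (Q1)

**Theorem 1.** *Fix a buffer, any $\gamma\in(0,1)$ and any $w(0)$. TD-CE selects $w_{\rm svm}$ if and only if $\alpha\ge0$. In that case $w(t)=-w_{\rm svm}\log t+O(1)$ and*

$$r_i(t)=-\log t+\log\mathbb E\Big[\sum_{k\ge0}\gamma^k\frac{\alpha_{S_k}}{\mu_{S_k}}\,\Big|\,S_0=i\Big]+o(1),\tag{2}$$

*where $(S_k)$ is the Markov chain with transition matrix $P$.*

If even one state lies off the margin, any amount of bootstrapping destroys the maximum-margin bias. For one-hot features, $\alpha=\mathbf 1$, and (2) identifies the TD reward as the log value function of an inverse-count bonus.

For independent isotropic Gaussian features with $d=2\tau N\ln N$, Ardeshir et al. (2021) prove that the probability of $\alpha\ge0$ tends to one for fixed $\tau>1$, and to zero for fixed $\tau<1$. Rescaling all features by a common factor does not affect this event. Theorem 1 therefore places the threshold for agreement at $d=2N\ln N$. For $N=100$ this is about $921$, whereas Appendix C.9 uses $d=200$.

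### 5.2 Long horizons select interpolation (Q2)

Let $\lambda$ be the smallest nonzero eigenvalue of

$$\Sigma=\tfrac12\sum_{i,j}F_{ij}(x_i-x_j)(x_i-x_j)^\top,\qquad\text{and let}\qquad\eta=\frac{1-\gamma}{\gamma\lambda}.$$

A small $\eta$ means that the horizon is long compared with $1/\lambda$.

**Theorem 2.**

*(a) For every buffer there is $\gamma_0<1$ such that, for all $\gamma\in(\gamma_0,1)$ and all $w(0)$, TD-CE satisfies*

$$w(t)=-w_{\rm int}\log t+O(1).$$

*(b) Suppose $w(0)=0$ and $\eta\le1/100$. Set $\kappa=1$ for TD-CE and $\kappa=2$ for TD-SQ. Then*

$$w(t)=-\frac1\kappa\,w_{\rm int}\log t+O(1),\qquad\max_{i,j}|r_i(t)-r_j(t)|\le6\eta\quad\text{for all }t\ge0.$$

*(c) For TD-CE, the constant $1/100$ in (b) cannot be replaced by any number greater than $16$.*

Suppose $\alpha\not\ge0$. By (1), the spread of MC rewards over the visited states grows like $\log t$. Under the conditions of (b), the spread of TD rewards never exceeds $6\eta$. Both methods nevertheless drive every training prediction to the correct value, zero.

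### 5.3 The losses can reward opposite states (Q3)

**Corollary 3.**

*(a) Under MC, every $x$ with $\max_i\langle x,x_i\rangle<\|w_{\rm svm}\|^{-2}$ satisfies $r(x)-\max_ir_i\to+\infty$.*

*(b) Let $\gamma=0.9999$ and $0<\delta\le1/2$. There is a three-state buffer with unit features, and a unit vector $x$ with $\langle x,x_i\rangle=\delta$ for all $i$, such that from $w(0)=0$,*

$$\frac{r(x)}{\max_ir_i}\to\frac{2\delta}{1+\delta^2}\ \text{ under MC},\qquad\frac{r(x)}{\min_ir_i}\to\frac1\delta\ \text{ under both TD flows}.$$

Rewards are negative, so MC ranks $x$ above every visited state and TD ranks it below every visited state. Both preferences become stronger as $x$ becomes more novel. The data, model and initialization are identical in the two cases.

### 5.4 The estimated preimage can cycle forever (Q4)

**Theorem 4.** *For every $\gamma\in(0,1)$ there is a buffer, consisting of one cycle through six states, on which TD-CE from $w(0)=0$ has the following properties:*

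- *$p(t)\to0$;*
- *$w(t)/\|w(t)\|$ has no limit;*
- *three different states satisfy $\limsup_{t\to\infty}\xi_i(t)=1$.*

The model repeatedly becomes almost certain about which state precedes the goal, then changes its answer without receiving new data. The proof shows more generally that TD-CE can track the replicator dynamics of any payoff matrix. In particular, $\gamma_0$ in Theorem 2(a) must depend on the buffer.

### 5.5 Bootstrapping smooths the reward of deep networks (Q5)

Now allow any logits $u_i(\theta)$ satisfying $\langle\theta,\nabla u_i(\theta)\rangle=k\,u_i(\theta)$ for some $k>0$. Bias-free ReLU networks of depth $k$ qualify, with gradients computed by backpropagation. TD-CE becomes $\dot\theta=-\sum_i(Mp)_i\nabla u_i(\theta)$. Let $\varphi(x)=e^{-x}-1+x$, which is at least $\frac13\min(x^2,|x|)$.

**Theorem 5.** *Let $\theta(t)$ be an absolutely continuous solution on $[0,T]$. Draw $(t,i,j)$ with density proportional to $F_{ij}p_j(t)$. Then*

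$$\mathbb E\,\varphi\big(r_j(t)-r_i(t)\big)\le\frac{1-\gamma}{\gamma}\,\mathbb E|r_j(t)|+\frac{\|\theta(0)\|^2-\|\theta(T)\|^2}{2k\gamma\int_0^T\mu^\top p\,dt}.$$

Given $t$, the state $j$ is drawn from the estimated preimage, and $i$ is its predecessor in the buffer. Once the parameter norm is at least its initial value, the last term can be dropped. Reward increments are then controlled by a $(1-\gamma)/\gamma$ fraction of the reward magnitude. Under linear MC, (1) gives increments proportional to the reward magnitude, with a coefficient independent of $\gamma$.

This is consistent with the PIM paper's finding that its maximum-likelihood model needed a smoothness regularizer while its TD models did not.

## 6 CONCLUSION AND FUTURE WORK

At an unseen goal, the training loss can determine the exploration reward even when data and architecture are fixed. MC produces a novelty detector. Long-horizon TD produces an interpolant that is flat on the data and can penalize novelty. Comparisons on seen outcomes cannot detect this difference.

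**Limitations.** We study continuous-time training on a fixed stationary buffer, and we do not analyze the loop in which the policy collects new data. Our model has two labels and a closed chain, whereas Appendix C.9 has five labels and one open trajectory. The results do not cover normalizing flows or generalization across goals. Only Theorem 2(b) and Corollary 3 cover the squared loss. The threshold in Theorem 2(a) is not explicit, and the explicit threshold in Theorem 2(b) requires very long horizons when $\lambda$ is small.

## 7 STATEMENTS

**AI use statement.** The results and text were produced by an AI system. The proofs have not been machine-checked.

**Reproducibility statement.** There are no experiments. App. A proves every numbered result.

## A THEORETICAL DERIVATIONS AND PROOFS

Throughout, $\epsilon=1-\gamma$. The component of $w$ orthogonal to the features never changes and does not affect $u$, so we take it to be zero.

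### A.1 Basic identities

Both marginals of $F$ equal $\mu$. Hence, for any vectors $z$ and $p$,

$$\sum_{i,j}F_{ij}(z_i-z_j)=0,\qquad z^\top Lp=\sum_{i,j}F_{ij}z_i(p_i-p_j)=\sum_{i,j}F_{ij}p_j(z_j-z_i).\tag{3}$$

In particular, $z^\top Lz=\frac12\sum_{i,j} F_{ij}(z_i-z_j)^2$.

**Lemma 6.** *If $p=\sigma(u)$ and $r=\log p$, then*

$$u^\top Lp\ge\sum_{i,j}F_{ij}\,p_j\,\varphi(r_j-r_i)=\sum_{i,j}F_{ij}\,p_j\log\frac{p_j}{p_i}.$$

*Proof.* The binary KL divergence satisfies

$$\mathrm{kl}(p_j\|p_i)=p_j(u_j-u_i)+\log(1-p_j)-\log(1-p_i).$$

By (3), $u^\top Lp=\sum F_{ij}\,\mathrm{kl}(p_j\|p_i)$. Applying $a\log(a/b)\ge a-b$ to the non-goal term of the divergence gives

$$\mathrm{kl}(p_j\|p_i)\ge p_j\log(p_j/p_i)+p_i-p_j=p_j\varphi(r_j-r_i).$$

The terms $p_i-p_j$ sum to zero by (3). ∎

**Lemma 7.** *Let $f$ and $S$ be $C^1$ on an interval containing every $z_i$, and apply them entrywise. Then*

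$$|f(z)^\top LS(z)|\le\sup|f'|\,\sup|S'|\;z^\top Lz.$$

*If $f',S'\ge0$, then also $f(z)^\top LS(z)\ge\inf f'\,\inf S'\;z^\top Lz$.*

*Proof.* Applying (3) to an antiderivative of $fS'$ gives

$$f(z)^\top LS(z)=\sum_{i,j}F_{ij}\int_{z_j}^{z_i}\big(f(z_i)-f(x)\big)S'(x)\,dx.$$

Both bounds follow from the mean value theorem and $\int_{z_j}^{z_i}(z_i-x)\,dx=\frac12(z_i-z_j)^2$. ∎

**Lemma 8.** *Under TD-CE, let $b(t)=\int_0^tp$. Then $\|b(t)\|\to\infty$ and $\|w(t)\|\to\infty$. If $w/\|w\|$ converges, so does $b/\|b\|_1$. If the flow selects a vector $\hat w$ with $\min_i\langle\hat w,x_i\rangle=1$, then $\hat w=X^\top My$, where $y\ge0$ and $y_i=0$ whenever $\langle\hat w,x_i\rangle>1$.*

*Proof.* We have $w(t)=w(0)-X^\top Mb(t)$, and each coordinate of $b$ increases. If $b$ were bounded, then $w$ would be bounded and $p$ would be bounded below, which would make $b$ unbounded. So $\|b\|\to\infty$.

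Since $X^\top M$ is injective, $\|w\|\to\infty$. For the same reason, if the flow selects $\hat w$, then $\|\hat w\|\,b/\|w\|$ converges to a nonzero $y\ge0$ with $X^\top My=\hat w$.

Suppose $\langle\hat w,x_i\rangle>1=\langle\hat w,x_j\rangle$. Then $u_j\to-\infty$ and $u_i-u_j\to-\infty$, so $p_i/p_j\to0$. Thus $b_i=o(b_j)+O(1)$, and $y_i=0$. ∎

**Derivation of (1).** Under MC, set $\Delta=w+w_{\rm svm}\log t$ and $a_i=u_i+\log t$. We have $\langle w_{\rm svm},x_i\rangle\ge1$, with equality when $\beta_i>0$. So for $t\ge1$,

$$\frac{d}{dt}\frac{\|\Delta\|^2}{2}\le\frac1t\sum_ia_i(\beta_i-\mu_itp_i),\qquad tp_i=\frac1{e^{-a_i}+1/t}.$$

If $a_i\le0$, the summand is at most $|a_i|e^{a_i}\le1$. If $a_i>0$, it is positive only when $tp_i<\beta_i/\mu_i$, which bounds $a_i$ for large $t$. Hence $\|\Delta\|^2=O(\log t)$.

### A.2 Proof of Theorem 1

**Necessity.** Suppose TD-CE selects $w_{\rm svm}=X^\top\beta$. The vector in Lemma 8 is then $y=M^{-1}\beta$. It is strictly positive because $\beta\ge0$ is nonzero. By Lemma 8, every state is a support vector, so $\alpha\ge0$.

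**A Lyapunov function.** Now suppose $\alpha\ge0$. Let $y=M^{-1}\alpha>0$, whose entries are the expectations in (2). Define

$$\rho_i=\frac{tp_i}{y_i},\qquad\zeta_i=-\log(1-p_i),\qquad z_i=u_i-\log\frac{y_i}t=\log\rho_i+\zeta_i .$$

Since $K\alpha=\mathbf 1$, we have $\dot z=-K(Mp-\alpha/t)$. Thus $V=\frac12z^\top K^{-1}z$ satisfies $\dot V=-z^\top(Mp-\alpha/t)$.

By (3), Lemma 6 and $a\log(a/b)\ge a-b$,

$$z^\top Lp\ge\sum_{i,j}F_{ij}\,p_j\log\frac{p_j}{p_iy_j/y_i}\ge\sum_i\mu_ip_i\Big(1-\frac{(Py)_i}{y_i}\Big).$$

Let $\bar\alpha_i=\epsilon\mu_iy_i>0$. From $My=\alpha$ we obtain $\gamma\mu_i(Py)_i=\mu_iy_i-\alpha_i$ and $\sum_i\bar\alpha_i=\sum_i\alpha_i$. Substituting into $M=\epsilon D+\gamma L$ yields

$$\begin{aligned}
-t\dot V&\ge\sum_i\big[\bar\alpha_i(\rho_iz_i-\rho_i+1)+\alpha_i(\rho_i-1-z_i)\big]\\
&=\sum_i\big[\bar\alpha_iH(\rho_i)+\alpha_i(\rho_i-1-\log\rho_i)+\zeta_i(\bar\alpha_i\rho_i-\alpha_i)\big],
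\end{aligned}$$

where $H(\rho)=\rho\log\rho-\rho+1\ge0$.

**Convergence.** The second term is nonnegative. The third is negative only if $\rho_i<\alpha_i/\bar\alpha_i$, and then $p_i$ and $\zeta_i$ are $O(1/t)$. With $\tau=\log t$, we conclude that for large $\tau$,

$$\frac{dV}{d\tau}\le-\sum_i\bar\alpha_iH(\rho_i)+Ce^{-\tau}.$$

So $z$ is bounded. It follows that $p$ and $\zeta$ are $O(1/t)$, that $dz/d\tau$ is bounded, and that $\int^\infty H(e^{z_i})\,d\tau<\infty$. A nonnegative, integrable, Lipschitz function tends to zero. Since $H$ vanishes only at $1$, we obtain $z\to0$. This proves (2), and $w=X^\top K^{-1}u=-w_{\rm svm}\log t+O(1)$. ∎

### A.3 Proof of Theorem 2(a)

**Decomposition.** Let $\mathcal H=\operatorname{span}\{x_i-x_j\}$. By irreducibility, $\mathcal H$ is the range of $\Sigma$. The span of the features is the orthogonal sum of $\mathbb Rw_{\rm int}$ and $\mathcal H$. Write

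$$w=c\,w_{\rm int}+v,\qquad v\in\mathcal H,\qquad z=Xv,\qquad u=c\mathbf 1+z,\qquad a=\|w_{\rm int}\|^2.\tag{4}$$

Then $\|z\|_\infty\le\|v\|$, and $\max_iz_i-\min_iz_i$ is a norm of $v$.

Under TD-CE, $a\dot c=-\epsilon\mu^\top p$. By Lemma 8, $c$ decreases to $-\infty$. It suffices to prove that $v$ is bounded, since then $-\dot c\asymp e^c$ and hence $c=-\log t+O(1)$.

Let $\Gamma=\sqrt{1+4a}$ and $\Phi=\min\{\|w\|,\Gamma\|v\|\}$. Note that $\|v\|\le\Phi\le\Gamma\|v\|$, and that $\Gamma\|v\|\le\|w\|$ exactly when $\|v\|\le|c|/2$.

**Claim.** *There are $R,\epsilon_0>0$, depending only on the buffer, with the following property. Suppose $\epsilon<\epsilon_0$, and at some time $c\le0$ and $\Phi=\Phi_0\ge R$. After $w$ travels a further arc length $\Phi_0/(2\Gamma)$, we have $\Phi\le\Phi_0$.*

Call such a stretch of the trajectory a *window*. Since $\Phi$ is $\Gamma$-Lipschitz, $\Phi\le\frac32\Phi_0$ within a window. Each window has length at least $R/(2\Gamma)$. Once $c\le0$, start a new window whenever none is in progress and $\Phi\ge R$. The claim then shows that $\Phi$ is bounded. Since $\|w\|\to\infty$, this bounds $v$.

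It remains to prove the claim. We take $\gamma\ge1/2$, and all implied constants below depend only on the buffer.

**Splitting the velocity.** Parametrize by arc length, and set

$$e=\frac{\epsilon Dp}{\|\dot w\|},\qquad\psi=\frac{\gamma\,(p-\mathbf 1\min_ip_i)}{\|\dot w\|},\qquad\text{so that}\qquad w'=-X^\top(e+L\psi).$$

Unit speed gives $\|e+L\psi\|\asymp1$. Also $\|e\|_1=\mathbf 1^\top(e+L\psi)$, and $\|L\psi\|\asymp\|\psi\|_\infty$ because $\min_i\psi_i=0$. Therefore

$$\|e\|_1+\|\psi\|_\infty\asymp1.\tag{5}$$

Call a nonempty proper subset $U$ of states an *upper set* of $z$ if $\min_Uz>\max_{U^c}z$. The entries of $\psi$ have the same order as those of $z$, and the stationary flows into and out of $U$ are equal. So for every upper set,

$$\mathbf 1_U^\top L\psi=\sum_{i\notin U,\,j\in U}F_{ij}\psi_j-\sum_{i\in U,\,j\notin U}F_{ij}\psi_j\ge0.\tag{6}$$

Every vector is a constant plus a positive combination of the indicators of its upper sets. Hence $z^\top L\psi\ge0$.

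**Dissipation within a window.** A window moves $w$ by at most half the initial value of $\|v\|$. Throughout the window, therefore, $\max u-\min u\asymp\|v\|\asymp\Phi_0$. For large $R$, one of the following holds at each instant:

- If $\min u\le0$, concavity of $\log\sigma$ gives $\min p/\max p\le\sigma(0)/\sigma(\max u-\min u)\le2/3$. Then $\|e\|_1=O(\epsilon\|\psi\|_\infty)=O(\epsilon)$.
- If $\min u>0$, then $e_i\ge\frac12\mu_i\|e\|_1$ for all $i$. Thus $u^\top e\ge c_1\Phi_0\|e\|_1$ for a constant $c_1>0$.

Let $Y=w$ if $\Phi_0=\|w\|$ at the start of the window, and let $Y=v$ otherwise. In the first case, $\|u\|=O(\Phi_0)$ and $\frac12(\|Y\|^2)'=-z^\top L\psi-u^\top e$. In the second case, $\|v\|\le\frac34|c|$ throughout, so $u\le0$, and $\frac12(\|Y\|^2)'=-z^\top L\psi-z^\top e$. In both cases,

$$\tfrac12(\|Y\|^2)'\le-z^\top L\psi-c_1\Phi_0\|e\|_1+O(\epsilon\Phi_0).$$

If the window ends with $\Phi>\Phi_0$, then $\|Y\|$ has increased. Divide $v$, $z$ and arc length by $\Phi_0$. On the rescaled window $I=[0,1/(2\Gamma)]$ we obtain

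$$\int_I\big(z^\top L\psi+c_1\|e\|_1\big)=O(\epsilon).\tag{7}$$

**Passing to a limit.** If the claim fails, there is a sequence of such windows with $\epsilon\to0$ and $\Phi_0\to\infty$. The rescaled paths $v$ are $1$-Lipschitz, bounded, and bounded away from zero. Along a subsequence, $z$ converges uniformly to a Lipschitz path $\bar z$ that is never a constant vector, and $\psi$ converges weak-$*$ in $L^\infty(I)$ to some $\bar\psi$.

By (7), $e\to0$ in $L^1(I)$. Set $\ell=L\bar\psi$. Since $X^\top L\psi\in\mathcal H$, the limit satisfies

$$\bar z'=-K\ell,\qquad\mathbf 1^\top\ell=0,\qquad\int_I\bar z^\top\ell=0 .$$

For each $U$, the set of times at which $U$ is an upper set of $\bar z$ is open. By (6) and uniform convergence, $\mathbf 1_U^\top\ell\ge0$ almost everywhere on this set. The quantity $\bar z^\top\ell$ is a positive combination of these nonnegative terms and has integral zero, so all of them vanish almost everywhere. Hence $\ell$ sums to zero over each group of states on which $\bar z$ is tied.

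For almost every time, $\bar z_i=\bar z_j$ implies $\bar z_i'=\bar z_j'$. Therefore $\ell^\top K\ell=-\ell^\top\bar z'=0$. Thus $\ell=0$, and $\bar\psi$ is a constant vector almost everywhere.

**The contradiction.** Choose an upper set $U$ of $\bar z(0)$. On some interval $J$ of positive length, $U$ is an upper set of $z$ for all late members of the sequence. For these members, $\psi$ attains its maximum on $U$ and its minimum $0$ on $U^c$. Also, every entry on $U$ is at least every entry on $U^c$. So

$$\frac1{|U|}\sum_{i\in U}\psi_i-\frac1{|U^c|}\sum_{i\notin U}\psi_i\ge\frac{\|\psi\|_\infty}N .$$

The integral of the left side over $J$ tends to zero. Thus both $\psi$ and $e$ tend to zero in $L^1(J)$, contradicting (5). ∎

### A.4 Proof of Theorem 2(b) and (c)

**A common form for both losses.** Let $\omega\equiv1$ for TD-CE and $\omega=\sigma'$ for TD-SQ. Use the decomposition (4) and the clock $ds=\omega(c)\sigma(c)\,dt$. For the current value of $c$, define

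$$A(x)=\frac{\omega(c+x)}{\omega(c)},\qquad S(x)=\frac{\sigma(c+x)}{\sigma(c)},\qquad f(x)=xA(x).$$

Then

$$a\frac{dc}{ds}=-A(z)^\top MS(z),\qquad\frac d{ds}\frac{\|v\|^2}2=-f(z)^\top MS(z).$$

Let $\mathcal E=z^\top Lz=v^\top\Sigma v\ge\lambda\|v\|^2$.

**A trapping region.** Consider the trajectory while $\|v\|\le0.05$ and $c\le0.05$. Both $\log\omega$ and $\log\sigma$ are $1$-Lipschitz. For $|x|\le0.05$ this gives

$$A,S\in[e^{-0.05},e^{0.05}],\qquad|A'|\le A,\qquad f'\ge0.9,\qquad0.45\le S'\le S.$$

The last bound uses $S'(x)=S(x)(1-\sigma(c+x))$. Lemma 7 now gives

$$\frac d{ds}\frac{\|v\|^2}2\le-0.4\gamma\mathcal E+1.11\epsilon\|v\|,\qquad\Big|a\frac{dc}{ds}+\epsilon\Big|\le0.11\epsilon+1.11\gamma\mathcal E .$$

Since $v(0)=0$, the first inequality gives $\|v\|\le3\eta\le0.03$. Integrating it then gives

$$0.4\gamma\int_{s_1}^{s_2}\mathcal E\,ds\le0.034\,\epsilon(s_2-s_1)+\tfrac12\|v(s_1)\|^2.$$

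Combining this with the second inequality,

$$\big|a\,(c(s_1)-c(s_2))-\epsilon(s_2-s_1)\big|\le\tfrac14\epsilon(s_2-s_1)+2\|v(s_1)\|^2.\tag{8}$$

Taking $s_1=0$ shows that $c\le0$. So the trajectory never leaves the region, and $|r_i-r_j|\le|z_i-z_j|\le6\eta$ at all times.

**The rate.** If $s$ stayed bounded as $t\to\infty$, then (8) would bound $c$ and keep $ds/dt$ bounded below, a contradiction. So $s\to\infty$. For $c\le0$ we have $\omega(c)\sigma(c)\asymp e^{\kappa c}$. By (8), for $s\ge1$,

$$t\asymp e^{-\kappa c(s)}\int_0^se^{-\kappa(c(s_1)-c(s))}\,ds_1\asymp e^{-\kappa c(s)},$$

with constants that may depend on $\gamma$ and the buffer. Hence $c=-\kappa^{-1}\log t+O(1)$, which proves (b).

**Sharpness.** Take $x_1=(\frac12,0)$ and $x_2=(\frac34,\frac14)$, and let the chain switch state with probability $\tau\in(0,1]$. Then $\alpha=(16,-8)$ and $\lambda=\tau/16$. The second entry of $M^{-1}\alpha$ is a positive multiple of $\gamma\tau-\epsilon$, which is negative whenever $\eta>16$. By Lemma 8, TD-CE cannot then select $w_{\rm int}$. Every value $\eta>16$ arises from some $\gamma$, which proves (c). ∎

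### A.5 Proof of Corollary 3

If $w=-\kappa^{-1}\hat w\log t+o(\log t)$, then

$$r(x)=-\kappa^{-1}\max\{\langle\hat w,x\rangle,0\}\log t+o(\log t).\tag{9}$$

**Part (a).** Since $\beta\ge0$ and $\sum_i\beta_i=\|w_{\rm svm}\|^2$,

$$\langle w_{\rm svm},x\rangle\le\|w_{\rm svm}\|^2\max_i\langle x_i,x\rangle<1=\min_i\langle w_{\rm svm},x_i\rangle.$$

The result follows from (1) and (9) with $\kappa=1$.

**Part (b).** Let $x=(0,0,1)$, and let the chain cycle through

$$x_k=\big(\sqrt{1-\delta^2}\cos\vartheta_k,\ \sqrt{1-\delta^2}\sin\vartheta_k,\ \delta\big),\qquad(\vartheta_1,\vartheta_2,\vartheta_3)=(-\tfrac\pi4,0,\tfrac\pi4).$$

These vectors are linearly independent, and $w_{\rm int}=x/\delta$. The vector $(x_1+x_3)/(1+\delta^2)$ has inner product $1$ with $x_1$ and $x_3$, and a larger inner product with $x_2$. By the KKT conditions it equals $w_{\rm svm}$. Therefore

$$\langle w_{\rm svm},x\rangle=\frac{2\delta}{1+\delta^2},\qquad\langle w_{\rm int},x\rangle=\frac1\delta.$$

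Finally, $\Sigma=\frac{1-\delta^2}6\operatorname{diag}(3-2\sqrt2,\,3,\,0)$, so $\lambda>0.02$ and $\eta<1/100$. Apply (1), Theorem 2(b) and (9). ∎

### A.6 Proof of Theorem 4

**Embedding an arbitrary game.** Fix an $n\times n$ matrix $B$. Let the chain be the cycle

$$\bar1\to1\to\bar2\to2\to\cdots\to\bar n\to n\to\bar1,$$

and put $Q=I-\gamma P$. List the unbarred states first, and define

$$G=\frac{I+B}\gamma,\qquad K_0=\begin{pmatrix}I&G\\G^\top&I+G^\top G\end{pmatrix}\succ0 .$$

Column $j$ of $Q$ is $\mathbf e_j-\gamma\mathbf e_{\bar j}$. Hence the upper-left block of $K_0Q$ is $I-\gamma G=-B$.

Choose $\vartheta\in(1,1/\gamma)$. Let $h$ equal $1$ on unbarred states and $\vartheta$ on barred states. The entries of $h^\top Q$ are $1-\gamma\vartheta$ and $\vartheta-\gamma$. Their minimum $m$ is positive.

Choose features whose Gram matrix is a positive multiple of $K_0+\Lambda hh^\top$, scaled so that $\|x_i\|\le1$. Since $\mu$ is uniform, $\xi=p/\|p\|_1$. In a clock $s$ proportional to $\int_0^t\|p\|_1$, which tends to infinity by Lemma 8,

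$$u'=-K_0Q\xi-\Lambda(h^\top Q\xi)\,h .$$

Let $C_0=\max_{i,j}|(K_0Q)_{ij}|$. For unbarred $i$ and barred $\bar j$,

$$u_i'\le C_0-\Lambda m,\qquad(u_{\bar j}-u_i)'\le2C_0-\Lambda(\vartheta-1)m .$$

Given any $\nu>0$, a large $\Lambda$ therefore ensures $u_i\le-\nu s$ and $u_{\bar j}\le u_i-\nu s$. In particular, $p\to0$.

For unbarred $i$, put $v_i=u_i+\Lambda\int_0^sh^\top Q\xi$. Let $\chi=\operatorname{softmax}(v)$, so that $\chi_i=e^{u_i}/Z$ with $Z=\sum_{i=1}^ne^{u_i}$. The bounds above give $\|p/Z-(\chi,0)\|_1\le2e^{-\nu s}$, and hence $\|\xi-(\chi,0)\|_1\le4e^{-\nu s}$. Consequently,

$$v'=B\chi+E(s),\qquad\|E(s)\|_\infty\le4C_0e^{-\nu s},\qquad v(0)=0.\tag{10}$$

Up to this error, $\chi$ follows the replicator equation $\chi_i'=\chi_i\big((B\chi)_i-\chi^\top B\chi\big)$.

**An unstable equilibrium.** Take $n=3$ and

$$B=\begin{pmatrix}0&-3&1\\1&0&-4\\-3&2&0\end{pmatrix},\qquad\chi^*=\frac{(11,8,7)}{26}.$$

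Then $B\chi^*=-\frac{17}{26}\mathbf 1$ and $B+B^\top=2I-2\cdot\mathbf 1\mathbf 1^\top$. For $\Psi=\mathrm{KL}(\chi^*\|\chi)$, equation (10) gives

$$\Psi'=(\chi-\chi^*)^\top v'=\|\chi-\chi^*\|^2+(\chi-\chi^*)^\top E .$$

Since $\chi(0)$ is uniform, $\Psi(0)>0$. Choose $\nu$ with $8C_0/\nu\le\Psi(0)/2$. Then $\Psi\ge\Psi(0)/2$ at all times, so $\chi$ stays away from $\chi^*$. It follows that $\Psi$ grows at least linearly in $s$, and that $\min_i\chi_i\to0$.

**Every vertex recurs.** Let $\Omega$ be the set of limit points of $\chi(s)$. It is nonempty, compact and contained in the boundary of the simplex. Since $E\to0$, continuous dependence of solutions makes $\Omega$ forward invariant under the exact replicator flow.

Read indices modulo 3. On the open edge between $\mathbf e_i$ and $\mathbf e_{i+1}$ we have $(B\chi)_{i+1}>0>(B\chi)_i$, so the exact flow tends to $\mathbf e_{i+1}$. Hence $\Omega$ contains a vertex.

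Suppose $\mathbf e_i\in\Omega$. We have $B_{i+1,i}>B_{ii}>B_{i-1,i}$. So there is a small $\delta>0$ such that, for large $s$ and while $\chi_i\ge1-\delta$:

- $v_{i+1}-v_i$ increases at a rate bounded away from zero;
- $v_{i-1}-v_i$ decreases.

Take times tending to infinity at which $\chi\to\mathbf e_i$. By the first property, after each such time the trajectory reaches $\chi_i=1-\delta$. By the second, $\chi_{i-1}\to0$ along these exit times. Thus $(1-\delta)\mathbf e_i+\delta\mathbf e_{i+1}\in\Omega$, and so $\mathbf e_{i+1}\in\Omega$. All three vertices lie in $\Omega$, which proves $\limsup\xi_i=1$ for $i=1,2,3$.

**No limiting direction.** Suppose $w/\|w\|$ converges. By Lemma 8, $b/\|b\|_1=\frac1s\int_0^s\xi$ converges, and by (10) so does $v/s$. Each coordinate of $v$ is the largest at arbitrarily late times, so the limit of $v/s$ has equal entries. This gives $\Psi=o(s)$, contradicting its linear growth. ∎

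### A.7 Proof of Theorem 5

By homogeneity, for almost every $t$,

$$\frac1{2k}\frac d{dt}\|\theta\|^2=-u^\top Mp=-\epsilon\sum_j\mu_jp_ju_j-\gamma\,u^\top Lp .$$

Since $u_j\ge r_j$, we have $-u_j\le|r_j|$. Lemma 6 therefore gives

$$\gamma\sum_{i,j}F_{ij}\,p_j\,\varphi(r_j-r_i)\le\epsilon\sum_j\mu_jp_j|r_j|-\frac1{2k}\frac d{dt}\|\theta\|^2 .$$

Integrate over $[0,T]$ and divide by $\gamma\int_0^T\mu^\top p\,dt$. ∎
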